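# Global Event-Triggered Stabilization of Forward Complete Nonlinear Systems with Unknown Quasi-Analytic Actuation Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered stabilization when the actuation delay is time-varying, arbitrarily long and unknown. The plant is known, continuously differentiable and forward complete. It can be steered toward the origin from every state and has a stabilizable linearization. State measurements are exact, time-stamped and of bounded age. The delay is bounded and retimes the input in a bi-Lipschitz way, but the controller knows none of these bounds. Under continuous sensing, we construct one controller that globally asymptotically stabilizes the plant for all such delays in a given quasi-analytic Denjoy–Carleman class. Its inter-event times are bounded below, uniformly on bounded sets of initial conditions. For every non-quasi-analytic class, we show that one smooth plant defeats all causal deterministic controllers. Under sampled sensing, we obtain the same guarantees for all delays generated by bounded solutions of unknown polynomial differential equations. Both positive results follow from a general theorem that also contains the known-delay guarantees of Nozari, Tallapragada and Cortés. For linear plants, stability is exponential and the inter-event bound is independent of the initial condition.

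## 1 Introduction

A networked controller transmits input values at isolated instants, and each value reaches the plant some time later. If the delay is long, the value must suit the state that the plant will have on arrival. This seems to require advance knowledge of the delay. We show that a time-varying delay can instead be learned, with global guarantees, when it is regular enough for a short stretch of it to determine its future.

*Literature review:* Our starting point is the work of Nozari, Tallapragada and Cortés [1], which combines the trigger of Tabuada [2] with predictor feedback [3]. Its main theorem gives global asymptotic stability and a positive minimum inter-event time for arbitrarily long time-varying delays. It needs a globally Lipschitz input-to-state stabilizer, a Lipschitz condition on the gain, and exact knowledge of the actuation delay, including its future values. Unknown input delays are left open there. Other predictor designs [4, 5, 6] also take the delay as given, and the robustness analysis in [7] is local and concerns small, slow perturbations of it.

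Adaptive designs for nonlinear plants mainly address constant delays. Bresch-Pietri and Krstic [8] obtain a global result under growth conditions when the actuator state is measured, and a local result otherwise. Bhan, Krstic and Shi [9] extend this approach to approximate predictors. For linear plants, unknown constant delays have been handled by switching [10], by batch least squares [11] and, for nilpotent dynamics, by act-and-wait control [12]. The periodic controller of Gaudette and Miller [13] also tolerates slow variation of the delay. We know of no global result for general nonlinear plants with a long unknown delay that varies substantially and quickly.

Several of our tools are borrowed. Discarding hypotheses in a fixed order goes back to Mårtensson [14] and Fu and Barmish [15]. Pausing to empty the channel is the act-and-wait idea [16], and rescaling near the origin resembles zooming in quantized control [17]. Separating a finite-dimensional family by generic measurements follows Sauer, Yorke and Casdagli [18] and Sontag [19].

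*Statement of contributions:* Our main result, Theorem 4.6, replaces the known delay of [1] by an unknown member of a countable union of *delay models*. It gives the same stability and inter-event guarantees, with a different controller, and it needs no global feedback law. For plants with a stabilizable linearization, we draw two consequences. With continuous sensing, a Denjoy–Carleman class of delays can be compensated for all such plants if and only if it is quasi-analytic (Theorem 4.8). With sampled sensing, one controller handles all delays generated by bounded polynomial dynamics (Theorem 4.9). All results assume an exact plant model, exact measurements, and finite but unknown bounds on the delays and on the distortion of time.

The main obstacle is a circularity. Larger states may require a more accurate delay estimate, while learning the delay takes time and lets the state grow. We break it with an experiment whose duration, state excursion and number of surviving candidates are fixed *before* its accuracy is chosen.

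## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\operatorname{Var}g$ for total variation. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The letter $C$ denotes constants that may change from line to line.

Suppose $b(r,t)\ge0$ is nondecreasing in $r$ and nonincreasing in $t$, tends to zero as $t\to\infty$, and satisfies $b(r,0)\to0$ as $r\to0$. Then $b$ has the $\mathcal{KL}$ majorant $re^{-t}+\int_1^2\int_0^1 b(\lambda r,(t-s)_+)\,ds\,d\lambda$. We use this fact without further comment.

**Lemma 2.1** *(Bounded reach and continuous dependence).* Let $f$ be $C^1$ with $f(0,0)=0$, and let $\dot x=f(x,v)$ be forward complete for bounded measurable inputs. Fix $H>0$.

(i) There is a function $\alpha_H(r)=r\kappa_H(r)$, with $\kappa_H\ge1$ continuous and nondecreasing, such that $|x|\le\alpha_H(r)$ on $[0,H]$ whenever $|x(0)|\le r$ and $|v|\le r$.

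(ii) For every $R$ there is $C$ with the following property. Let $|x(0)|,|v|,|\tilde v|\le R$, let $\dot{\tilde x}=f(\tilde x,\tilde v)+d$, and put
$$e=|\tilde x(0)-x(0)|+\int_0^H(|\tilde v-v|+|d|)\,dt.$$
If $e\le1/C$, then $\tilde x$ exists on $[0,H]$ and $|\tilde x-x|\le Ce$ there.

*Proof.* The set reachable in bounded time from a bounded set with uniformly bounded inputs is bounded [20, Proposition 5.1]. Since $f$ is Lipschitz on bounded sets, Gronwall's inequality gives (ii). Comparison with the zero solution gives (i). ∎

**Lemma 2.2** *(Retiming).* On an interval $I$, let $\phi_1(t')-\phi_1(t)\ge(t'-t)/M$ for $t'\ge t$, and let $\phi_2$ be measurable with $|\phi_1-\phi_2|\le\eta$. For every right-continuous $g$ of bounded variation,
$$\int_I|g(\phi_1(t))-g(\phi_2(t))|\,dt\le 2M\eta\operatorname{Var}g .$$

*Proof.* The integrand is at most the variation measure of $[\phi_1(t)-\eta,\phi_1(t)+\eta]$. A given point lies in this interval for a set of times of measure at most $2M\eta$. Apply Fubini's theorem. ∎

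Let $(\Gamma_k)_{k\ge0}$ be a positive log-convex sequence with $\Gamma_0=1$. The Denjoy–Carleman class $C\{\Gamma_k\}$ consists of the smooth $g:\mathbb R\to\mathbb R$ for which there is $c$ with $\sup|g^{(k)}|\le c^{k+1}\Gamma_k$ for all $k$. It is an algebra and is invariant under affine changes of variable. We use the Denjoy–Carleman theorem [21, Theorems 19.10 and 19.11]. If
$$\sum_{k\ge1}\Gamma_{k-1}/\Gamma_k=\infty,\tag{1}$$
the class is *quasi-analytic*: a member whose derivatives of all orders $k\ge0$ vanish at a point is zero. If (1) fails, the class contains a nonzero function of compact support.

We also use Hoeffding's inequality [22]. A sum of $k$ independent variables, each confined to an interval of length $l$, deviates from its mean by more than $a$ with probability at most $2e^{-2a^2/(kl^2)}$.

## 3 Problem Statement

Consider the plant
$$\dot x(t)=f(x(t),u_p(t)),\qquad u_p(t)=u(\phi(t)),\qquad t\ge0,\tag{2}$$
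with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The initial input on $[\phi(0),0)$ is bounded and Borel measurable, and need not be known. The size of the initial condition is
$$X_0=|x(0)|+\sup_{\phi(0)\le s<0}|u(s)|.$$
The network imposes three constraints.

(i) **Actuation delay.** The controller does not know $\phi$ and does not measure $u_p$. A delay function $\phi$ *has bound* $M\in\mathbb N$ if, for all $t'\ge t\ge0$,
$$0\le t-\phi(t)\le M,\qquad (t'-t)/M\le\phi(t')-\phi(t)\le M(t'-t).$$
A value sent at $s\ge0$ then arrives at $\sigma(s)=\phi^{-1}(s)\in[s,s+M]$. Accents and subscripts on $\phi$ carry over to $\sigma$.

(ii) **Delayed sensing.** Measurements are exact and time-stamped. Let $\tau(t)\le t$ be the newest stamp available at time $t$. Sensing is *continuous* if the controller then knows $x$ on all of $[0,\tau(t)]$. Otherwise it is *sampled*, with a schedule that is not known in advance.

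(iii) **Event-triggering.** The input $u$ is constant between consecutive events $t_0<t_1<\cdots$.

The *network has bound $M$* if $\phi$ has bound $M$ and $\tau(t)\ge t-M$ for all $t\ge M$. No such bound is given to the controller.

**Assumption 3.1** *(Plant).* The map $f$ is $C^1$ and $f(0,0)=0$. The delay-free plant is forward complete for bounded measurable inputs. From every state, such an input can bring it into any given neighborhood of the origin.

**Definition 3.2** *(Delay model).* A nonempty set $\Phi$ of delay functions with a common bound is a *delay model* if the following hold for every $H>0$, uniformly in $T\ge0$.

- **(D1)** For each $\eta\in(0,1]$, the set $\Phi$ splits into at most $\mathcal N_H(\eta)$ parts of diameter at most $\eta$ in the supremum norm on $[T,T+H]$. Here $\eta\log\mathcal N_H(\eta)\to0$ as $\eta\to0$.
- **(D2)** For all $\ell,\nu>0$ there is $\eta>0$ with the following property. Two members that are $\eta$-close on a subinterval of $[T,T+H]$ of length $\ell$ are $\nu$-close on $[T,T+H]$.

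The model is *finite-dimensional* if one can take $\mathcal N_H(\eta)\le C_H\eta^{-n_0}$, with an integer $n_0\ge0$ independent of $H$.

Condition (D1) is mild: Section 4.5 shows that it follows from a bound on the second derivative. The essential condition is the unique continuation property (D2).

**Assumption 3.3** *(Models and local behavior).* The controller is given delay models $\Phi_1,\Phi_2,\dots$, all finite-dimensional if sensing is sampled. Moreover, one of the following holds.

**(a)** The pair $A=\partial_xf(0,0)$, $B=\partial_uf(0,0)$ is stabilizable.

**(b)** Each $\Phi_j$ is totally bounded for the uniform distance on $[0,\infty)$. There are $r_1,c>0$, $\gamma\in\mathcal K$, a positive definite $C^1$ function $S$, and a Lipschitz map $K$ on $\{|x|\le r_1\}$ with $K(0)=0$, such that
$$\nabla S(x)\cdot f(x,K(x)+w)\le-\gamma(|x|)\quad\text{for }|x|\le r_1,\ |w|\le c|x|.\tag{3}$$

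Case (a) is our main interest. Case (b) is included to cover the plants of [1] whose linearization is not stabilizable.

**Problem 1** *(Event-triggered stabilization under unknown delay).* Design one causal controller that works for every network with a finite bound and $\phi\in\bigcup_j\Phi_j$. It must render (2) globally asymptotically stable, with inter-event times bounded below uniformly on bounded sets of initial conditions.

## 4 Event-Triggered Design and Analysis

We first design for a single hypothesis $(\Phi,M)$, where $\Phi$ is a model with bound $M$, finite-dimensional if sensing is sampled. A supervisor then searches through the hypotheses. Assumption 3.1 is in force throughout.

A *routine* is a causal control rule started at an integer time $T\ge M$. It has *rate* $q\in\mathbb N$ if it changes $u$ only at multiples of $1/q$. Finitely many routines have a common rate, namely the product of their rates. If the data make a step impossible, the routine sends zero from then on. The loop is *at rest* at $T$ if $u=0$ on $[T-M,T)$.

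In Sections 4.1 and 4.2 we allow an additive disturbance $d(t)$ in (2), which will later absorb a linearization error. We say that $(\mathrm H_\varepsilon)$ holds if the network has bound $M$, the loop is at rest at $T$, $|d|\le\varepsilon$, and $\sup_t|\phi-\bar\phi|\le\varepsilon$ for some $\bar\phi\in\Phi$.

### 4.1 Learning the Delay

The order of the quantifiers in the next result is what breaks the circularity described in the introduction.

**Proposition 4.1** *(A short list of accurate candidates).* Suppose the zero-input trajectory $y$ from $\xi$ is bounded away from the origin. There are $H_0,J\in\mathbb N$ and $R_0>0$ with the following property.

For all $H\ge H_0$ and $\nu>0$ there are $q$ and $\varepsilon>0$ and, for each $T$, a routine of rate $q$ and length $H_0$. It uses $|u|\le R_0$, ends at rest, and returns at most $J$ members of $\Phi$. If $(\mathrm H_\varepsilon)$ holds and $|x(T)-\xi|\le\varepsilon$, then $|x|\le R_0$ during the routine, and some returned $\hat\phi$ satisfies $|\hat\phi-\phi|\le\nu$ on $[T,T+H]$.

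*Proof.* Shift time so that $T=0$. The constants below do not depend on the shift, because (D1) and (D2) do not. Write $\|\cdot\|_H$ for the supremum norm on $[0,H]$.

*Step 1: windows in which the input acts.* There are arbitrarily large $t$ such that $f(y(t),v)\ne f(y(t),0)$ for some $v$. Otherwise, for some $t'$, every input would produce the trajectory $y(t'+\cdot)$ from $y(t')$. This contradicts Assumption 3.1.

Let $N=1$ for continuous sensing and $N=2n_0+1$ for sampled sensing. Choose such times $\theta_1,\dots,\theta_N$, with values $v_1,\dots,v_N$, so far apart that
$$a_i=\lfloor\theta_i\rfloor-M-1,\qquad b_i=\lfloor\theta_i\rfloor+2$$
satisfy $a_1\ge2M$ and $a_{i+1}\ge b_i+4M$. Every delay function with bound $M$ maps $[\theta_i-1,\theta_i+1]$ into $[a_i,b_i]$. Set
$$H_0=b_N+3M,\qquad R_0=1+\max_{[0,H_0]}|y|+\max_i|v_i|.$$

Let $\Psi$ be a fundamental matrix of $\dot z=\partial_xf(y(t),0)z$. Choose vectors $e_i$ and $\ell\in(0,1/2]$ such that
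$$g_i(t):=e_i^\top\Psi(t)^{-1}\big(f(y(t),v_i)-f(y(t),0)\big)\ge1\quad\text{for }|t-\theta_i|\le2\ell .$$
By (D1), split $\Phi$ into at most $J=\lceil\mathcal N_{H_0}(\ell/M)\rceil$ *groups* of $\|\cdot\|_{H_0}$-diameter at most $\ell/M$. Nothing so far depends on $H$ or $\nu$.

Call $\phi_1,\phi_2\in\Phi$ a *critical pair* if they belong to the same group and $\|\phi_1-\phi_2\|_H>\nu/2$. By (D2), there is $\eta_0\in(0,\ell/M]$ such that, for each critical pair and each $i$,
$$|\phi_1(t^*)-\phi_2(t^*)|>\eta_0\quad\text{for some }t^*\in[\theta_i-\ell,\theta_i+\ell].\tag{4}$$

*Step 2: profiles that separate critical pairs.* We construct profiles $h_i\ge0$ of bounded variation, zero outside $[a_i,b_i+2M)$. Put
$$W_i(\tau,\phi_1)=\int_{a_i}^{\tau}g_i(t)h_i(\phi_1(t))\,dt,\qquad \tau\in[a_i,b_i+2M].$$
For continuous sensing, the *readings* are the pairs $(1,\tau)$ with $|\tau-\theta_1|\le1$. For sampled sensing, they are the $N$ pairs $(i,\tau_i)$, where $\tau_i=\tau(b_i+2M)\in[b_i+M,b_i+2M]$. We claim that there are profiles and $\eta>0$ such that, whatever the sampling schedule, each critical pair satisfies
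$$|W_i(\tau,\phi_1)-W_i(\tau,\phi_2)|>\eta\quad\text{for some reading }(i,\tau).\tag{5}$$

For continuous sensing, take $h_1(s)=s-a_1$ on $[a_1,b_1+2M)$. The difference $\phi_1-\phi_2$ is $2M$-Lipschitz. By (4), it has constant sign and modulus at least $\eta_0/2$ for $|t-t^*|\le\eta_0/(4M)$, and $g_1\ge1$ there. Across this interval the difference in (5) changes by at least $\eta_0^2/(4M)$. So (5) holds at one endpoint with $\eta=\eta_0^2/(9M)$.

For sampled sensing, let $s_{ij}$ be the multiples of $1/q_0$ in $[a_i,b_i]$, where $q_0\ge2/\eta_0$ is an integer. On $[a_i,b_i+2M)$ take
$$h_i(s)=\sum_jc_{ij}\mathbf 1\{s\ge s_{ij}\},\qquad c_{ij}\in[0,1].$$
For $\tau\ge b_i+M$, the difference in (5) equals
$$\Delta_i(\phi_1,\phi_2)=\sum_jc_{ij}\int_{\sigma_1(s_{ij})}^{\sigma_2(s_{ij})}g_i(t)\,dt,$$
which does not depend on $\tau$. By Lemma 2.2, $|\Delta_i(\phi_1,\phi_2)|\le L\|\phi_1-\phi_2\|_{H_0}$ on $\Phi\times\Phi$, with $L\ge1$ independent of the weights.

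Fix a critical pair and an index $i$. The middle half of the interval between $\phi_1(t^*)$ and $\phi_2(t^*)$ contains some $s_{ij}$. The times $\sigma_1(s_{ij})$ and $\sigma_2(s_{ij})$ lie on opposite sides of $t^*$. Each is at distance at least $\eta_0/(4M)$ from $t^*$, and at most $\ell$ because the pair lies in one group. Hence the coefficient of $c_{ij}$ has modulus at least $\eta_0/(2M)$. If the weights are independent and uniform on $[0,1]$, it follows that
$$\mathbb P\big(|\Delta_i|\le2\eta\text{ for all }i\big)\le(8M\eta/\eta_0)^N .$$

Now split $\Phi$ into parts of $\|\cdot\|_{H_0}$-diameter at most $\eta/(2L)$. From each product of two parts that contains a critical pair, select one such pair. At most $C\eta^{-2n_0}$ pairs are selected. Since $N>2n_0$, for small $\eta$ the union bound gives weights with $\max_i|\Delta_i|>2\eta$ for all selected pairs. The Lipschitz bound then gives (5) for all critical pairs.

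*Step 3: pulses that realize the profiles.* Let $\lambda>0$ satisfy $\lambda h_i\le1$. We claim that for large $q$ there are $\{0,1\}$-valued functions $\chi_i$, constant on the cells $[k/q,(k+1)/q)$ and zero outside $[a_i,b_i+2M)$, such that
$$\sum_i\int\chi_i\le C\lambda,\qquad\Big|\int_{a_i}^\tau g_i(t)\chi_i(\phi_1(t))\,dt-\lambda W_i(\tau,\phi_1)\Big|\le\lambda^2\tag{6}$$
for all $i$, all $\tau\in[a_i,b_i+2M]$ and all $\phi_1\in\Phi$. The constant $C$ is independent of $\lambda$ and $q$.

Switch the cells on independently, each with probability equal to the average of $\lambda h_i$ over it. By Markov's inequality, the first bound in (6) holds with probability at least $1/2$.

Fix $i,\tau,\phi_1$. A cell acts on the plant for at most $M/q$ time units. So the integral in (6) is a sum of at most $H_0q$ independent terms, each confined to an interval of length $C/q$. Its mean is within $C/q$ of $\lambda W_i$, since $h_i$ has bounded variation. By Hoeffding's inequality, it deviates from its mean by more than $\lambda^2/4$ with probability at most $2e^{-c_\lambda q}$, where $c_\lambda>0$ is independent of $q$.

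Apply this bound to all $\tau\in q^{-1}\mathbb Z$ in the window, and to one representative of each part in a splitting of $\Phi$ with diameter $\zeta/q$. For fixed $\zeta>0$, condition (D1) shows that there are $e^{o(q)}$ cases. For large $q$, some choice of pulses therefore passes all cases and satisfies the first bound in (6).

Since $\operatorname{Var}\chi_i\le H_0q+1$, Lemma 2.2 shows that replacing $\phi_1$ by its representative changes the expression in (6) by at most $C\zeta$. Moving $\tau$ to the grid changes it by at most $C/q$. Fixing $\zeta$ with $C\zeta\le\lambda^2/4$ and then taking $q$ large proves (6).

*Step 4: the experiment.* Send $u=\sum_i\chi_iv_i$. Consider first the nominal trajectory, for which $x(0)=\xi$, $d=0$ and $\phi=\bar\phi$. By (6), $u_p$ is nonzero on a set of measure at most $C\lambda$. Lemma 2.1 then gives $|z|\le C\lambda$ on $[0,H_0]$ for $z=x-y$ and small $\lambda$. Thus
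$$\dot z=\partial_xf(y,0)z+\sum_i\chi_i(\bar\phi(t))\big(f(y,v_i)-f(y,0)\big)+\varrho .$$
Here $|\varrho|=o(\lambda)$ where $u_p=0$, and $|\varrho|\le C\lambda$ elsewhere. Hence $\int_0^{H_0}|\varrho|=o(\lambda)$, uniformly in $q$, the pulses and $\bar\phi$.

Let $\tau_i^-=\tau(a_i)\in[a_i-M,a_i]$. On $[\tau_i^-,b_i+2M]$ only the pulses $\chi_i$ act, and they do not act before $a_i$. For each reading $(i,\tau)$, the controller can compute
$$Y_i(\tau)=\lambda^{-1}e_i^\top\big(\Psi(\tau)^{-1}z(\tau)-\Psi(\tau_i^-)^{-1}z(\tau_i^-)\big).$$
Variation of constants and (6) give $|Y_i(\tau)-W_i(\tau,\bar\phi)|=o(1)$ as $\lambda\to0$, uniformly in the stamps. Fix $\lambda$ so that this error is at most $\eta/4$ and $|z|\le1/2$. Then fix $q$ as in Step 3.

The variation of $u$ now has a fixed bound. By Lemmas 2.1 and 2.2, the actual trajectory is within $C\varepsilon$ of the nominal one. For small $\varepsilon\le\nu/2$, it satisfies $|x|\le R_0$ and $|Y_i(\tau)-W_i(\tau,\bar\phi)|\le\eta/2$ at all readings.

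From each group, the routine returns one member whose $W$-values match all readings within $\eta/2$, if there is one. The group of $\bar\phi$ contributes some $\hat\phi$. By (5), the pair $(\hat\phi,\bar\phi)$ is not critical. Therefore $\|\hat\phi-\phi\|_H\le\nu/2+\varepsilon\le\nu$. ∎

### 4.2 Steering with a List of Candidates

We next test the candidates one at a time.

**Lemma 4.2** *(Trial of one candidate).* For all $R,r>0$ there are $H',R',q$ and $\nu>0$ with the following property. For each $T$ and each $\hat\phi$ with bound $M$, there is a routine of rate $q$, with $|u|\le R'$, that reports success or failure.

Suppose the network has bound $M$, the loop is at rest at $T$, $|x(T)|\le R$ and $|d|\le\nu$. Then the routine ends at rest at an integer $T'\le T+H'$, and $|x|\le R'$ on $[T,T']$. Success implies $|x(T')|\le r$. Success is reported whenever $|\hat\phi-\phi|\le\nu$ on $[T,T+H']$.

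*Proof.* For each state $\xi$ there are an integer $H_w$ and a Lipschitz input $w$, zero outside $[0,H_w]$, that take the delay-free plant from $\xi$ into $\{|x|<r/4\}$ at time $H_w+2M$. To obtain $w$, steer close enough to the origin, continue with zero input, and approximate this input in $L^1$ using Lemma 2.1. The same $w$ works near $\xi$. A finite library of such inputs therefore serves the ball of radius $\alpha_{2M}(R)+1$.

Send zero on $[T,T+M)$. Then integrate the zero-input dynamics from the newest sample up to time $T+2M$. For small $\nu$, the result lies in the above ball. Select its library input $w$, put $T'=T+4M+H_w$, and send
$$u(s)=w\big(\hat\sigma(\lfloor qs\rfloor/q)-T-2M\big),\qquad s<T'.$$
This formula vanishes on $[T-M,T+M)$, in agreement with what was already sent. It also vanishes on $[T'-2M,T')$.

For any $\hat\phi$, the input is bounded by the library, so Lemma 2.1 supplies $R'$. Moreover, $u_p=0$ on $[T'-M,T')$. For small $\nu$, integration from the newest sample therefore estimates $x(T')$ within $r/4$. Report success if this estimate has norm at most $3r/4$.

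If $|\hat\phi-\phi|\le\nu$ on $[T,T']$, then
$$|u_p(t)-w(t-T-2M)|\le\operatorname{Lip}(w)\,M(1/q+\nu)$$
on that interval. For large $q$ and small $\nu$, Lemma 2.1 gives $|x(T')|\le r/2$, so success is reported. ∎

**Proposition 4.3** *(Capture).* For all $R,r>0$ there are $H,R',q$ and $\varepsilon>0$ and, for each $T$, a routine of rate $q$ with $|u|\le R'$ and the following property. If $(\mathrm H_\varepsilon)$ holds and $|x(T)|\le R$, it ends at rest at an integer $T'\in[T+M,T+H]$. Moreover, $|x|\le R'$ on $[T,T']$ and $|x(T')|\le r$.

*Proof.* We first fix a state $\xi$ and construct a routine that reaches the ball of radius $r$ under $(\mathrm H_{\varepsilon_\xi})$ when $|x(T)-\xi|\le\varepsilon_\xi$. Let $y$ be the zero-input trajectory from $\xi$. If $|y(k)|<r$ for some integer $k\ge0$, it suffices to send zero for $k$ time units.

Otherwise $y$ is bounded away from the origin, by Lemma 2.1(i). Take $H_0,J,R_0$ from Proposition 4.1. For $i=1,\dots,J$, apply Lemma 4.2 to $(R_{i-1},r)$ and call the resulting constants $H_i,R_i,\nu_i$. Only now choose the horizon and accuracy in Proposition 4.1, namely $H_0+\dots+H_J$ and $\min_i\nu_i$. Take $\varepsilon_\xi$ no larger than the resulting tolerance and than $\min_i\nu_i$.

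Run the experiment, then try its candidates in order, using the $i$th set of constants for the $i$th trial. Stop at the first success. By induction, the $i$th trial starts at rest with $|x|\le R_{i-1}$. One candidate is accurate enough on the whole horizon, so a success occurs.

Finally, cover the closed ball of radius $\alpha_M(R)+1$ by finitely many open balls with centers $\xi$ and radii $\varepsilon_\xi/2$. Send zero for $M$ time units and estimate $x(T+M)$ from the newest sample. For small $\varepsilon$, the estimate lies in one of these balls and its error is below every $\varepsilon_\xi/2$. Run the routine for the center of that ball. ∎

### 4.3 Design of the Event-Triggered Control Law

From now on the plant (2) is undisturbed. In case (b), we finish near the origin with a predictor and a periodically checked version of the relative trigger in [1, 2].

**Lemma 4.4** *(Local predictor).* Assume (3). For each $M$ there are $r_0,\varepsilon_M>0$, $q$ and $\beta_0\in\mathcal{KL}$ with the following property. For each $T$ and each $\hat\phi$ with bound $M$, there is a routine of rate $q$ that achieves
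$$|x(t)|,|u(t)|\le\beta_0(|x(T)|,t-T),\qquad t\ge T,$$
provided the network has bound $M$, $\sup|\phi-\hat\phi|\le\varepsilon_M$, the loop is at rest at $T$, and $|x(T)|\le r_0$.

*Proof.* Let $L_K$ be the Lipschitz constant of $K$. Replace $f$ and $K$ by globally Lipschitz maps that agree with them for $|x|\le r_1$ and $|u|\le(L_K+c)r_1$, keeping the constant $L_K$. The controller uses these maps, and we first analyze the modified plant.

Send zero on $[T,T+M)$. At each $s\ge T+M$ in $q^{-1}\mathbb Z$, compute $p(s)=\hat x(\hat\sigma(s))$ from
$$\dot{\hat x}(t)=f(\hat x(t),u(\hat\phi(t))),\qquad\hat x(\tau(s))=x(\tau(s)).$$
This uses only $u$ on $[s-2M,s)$. Update $u$ to $K(p(s))$ if $|u(s^-)-K(p(s))|>c|p(s)|/2$, and hold it otherwise. Set $\varepsilon_M=q^{-2}$. We claim that, for large $q$,
$$|u_p(t)-K(x(t))|\le c|x(t)|,\qquad t\ge\sigma(T+M).\tag{7}$$

Let $s\ge T+M$ be a grid time, suppose (7) holds before $\sigma(s)$, and put $\varrho=|x(\sigma(s))|$. The constants below do not depend on $q$ or $s$. On $[T,\sigma(s))$ we have $|u_p|\le(L_K+c)|x|$, so $|\dot x|\le C|x|$. Gronwall's inequality backward in time gives $|x|,|u_p|\le C\varrho$ on $[\max\{T,s-2M\},\sigma(s))$.

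Every nonzero value sent during $[s-2M,s)$ acts in this interval. Hence $u\mathbf 1_{[s-2M,s)}$ has variation at most $Cq\varrho$. Lemma 2.2, Gronwall's inequality and $|\sigma(s)-\hat\sigma(s)|\le M\varepsilon_M$ yield
$$|p(s)-x(\sigma(s))|\le Cq\varepsilon_M\varrho=C\varrho/q .$$
The trigger therefore ensures $|u(s)-K(x(\sigma(s)))|\le(c/2+C/q)\varrho$. Until $\sigma(s+1/q)$, at most $M/q$ time units pass, and $x$ moves by at most $C\varrho/q$. For large $q$, this extends (7) up to $\sigma(s+1/q)$ and completes the induction.

Before $\sigma(T+M)\le T+2M$ we have $|x|\le C|x(T)|$. Afterwards, (3) and (7) give $\dot S\le-\gamma(|x|)$ while $|x|\le r_1$. For small $r_0$ the state stays in this ball, so the modification of $f$ has no effect. The comparison principle gives a $\mathcal{KL}$ bound for $x$. The bound for $u$ follows from $|u(t)|\le(L_K+c)|x(\sigma(t))|$. ∎

In case (b), we admit a hypothesis $(\Phi,M)$ only if $\Phi$ has uniform diameter at most $\varepsilon_M/2$.

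**Proposition 4.5** *(Stabilization under a correct hypothesis).* Under Assumption 3.3, each hypothesis $(\Phi,M)$ has a function $\beta\in\mathcal{KL}$, a nondecreasing function $\bar q$ and a nonincreasing function $\varepsilon>0$ with the following property. For each $T$ and each *level* $R\ge0$, there is a routine of rate at most $\bar q(R)$ such that $(\mathrm H_{\varepsilon(R)})$ and $|x(T)|\le R$ imply
$$|x(t)|,|u(t)|\le\beta(R,t-T),\qquad t\ge T.$$
In case (a), one can take $\beta(R,t)=R\kappa(R)e^{-\mu t}$, with $\mu>0$ and $\kappa$ continuous and nondecreasing.

*Proof.* For $R=0$, send zero. We next treat $0<R\le r_0$, for a suitable $r_0$. In case (b), use Lemma 4.4 with any $\hat\phi\in\Phi$, and take $\varepsilon(R)\le\varepsilon_M/2$.

In case (a), the linear plant $\dot x=Ax+Bv$ satisfies Assumption 3.1. Apply Proposition 4.3 to it with radii $1$ and $1/2$, obtaining $H,R',q,\varepsilon$. For $\lambda>0$, the pair $(x/\lambda,u/\lambda)$ obeys this linear plant with disturbance
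$$d=\big(f(x,u_p)-Ax-Bu_p\big)/\lambda .$$
There is $r_0>0$ such that $|d|\le\varepsilon$ whenever $\lambda\le r_0$ and $|x|,|u_p|\le\lambda(R'+1)$.

Run the linear routine on the scaled variables, starting at rest from $|x|\le\lambda\le r_0$. Suppose $|x|$ reached $\lambda(R'+1)$ during the routine, and set $d=0$ after the first such time. By causality this does not change the trajectory up to that time, so Proposition 4.3 is contradicted. Thus $|x|,|u|\le\lambda R'$ throughout, and the routine ends at rest with $|x|\le\lambda/2$. Repeating it with $\lambda=R,R/2,R/4,\dots$ gives
$$|x(t)|,|u(t)|\le2R'R\,2^{-(t-T)/H}.$$

For $R>r_0$, in either case, first apply Proposition 4.3 to $f$ with radii $\lceil R\rceil$ and $r_0$. Then continue at level $r_0$. Only finitely many sets of constants occur on a bounded set of levels. Taking their maxima and minima gives $\beta$, $\bar q$ and $\varepsilon$. ∎

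We can now define the controller. Form all pairs $(\Phi_j,M)$ in which $M$ is a bound of $\Phi_j$. In case (b), split $\Phi_j$ in each pair into finitely many parts of diameter at most $\varepsilon_M/2$; these parts are again models. Enumerate the resulting hypotheses as $(\Phi^i,M_i)$, $i\ge1$. Let $\beta_i,\bar q_i,\varepsilon_i$ be their data from Proposition 4.5.

Stage $i$ starts at an integer time $T_i^-$, with $T_1^-=0$, and has three steps.

1. Send zero until $T_i=T_i^-+2M_i$. Set $R_i=\alpha_{M_i}(|x(\tau(T_i))|)$, or $R_i=0$ if no measurement has arrived.
2. Run the routine of Proposition 4.5 for hypothesis $i$ at level $R_i$. Project the value sent at time $t$ onto the ball of radius $\beta_i(R_i,\lfloor t\rfloor-T_i)$.
3. Start stage $i+1$ at the first integer $t>T_i$ at which
$$\tau(t)\ge T_i\quad\text{and}\quad|x(\tau(t))|>\beta_i(R_i,\tau(t)-T_i).\tag{8}$$

### 4.4 Convergence Analysis

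The following is our main result.

**Theorem 4.6** *(Minimum inter-event time and global asymptotic stability under unknown delay).* Let Assumptions 3.1 and 3.3 hold, and use the controller above. For all $j$ and $M$, there are $\beta\in\mathcal{KL}$ and nonincreasing functions $\delta,\varepsilon:[0,\infty)\to(0,\infty)$ with the following property. Consider any initial condition and any network with bound $M$ such that $\sup_t|\phi-\bar\phi|\le\varepsilon(X_0)$ for some $\bar\phi\in\Phi_j$. Then

(i) $t_{k+1}-t_k\ge\delta(X_0)$ for all $k$;

(ii) $|x(t)|+\sup_{\phi(t)\le s\le t}|u(s)|\le\beta(X_0,t)$ for all $t\ge0$.

In particular, (i) and (ii) hold for all initial conditions when $\phi\in\Phi_j$, so the controller solves Problem 1. In case (a), one can take $\beta(r,t)=r\kappa(r)e^{-\mu t}$, with $\mu>0$ and $\kappa$ continuous and nondecreasing.

*Proof.* Increase $M$ if necessary so that it is a bound of $\Phi_j$. Let $I$ be the largest index of a hypothesis derived from $(\Phi_j,M)$. Define
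$$X(t)=\sup_{t-M\le s\le t}|x(s)|+\sup_{t-M\le s<t}|u(s)|,$$
where each supremum is restricted to times at which the signal is defined. Then $X(0)=X_0$.

*Step 1: every stage obeys a $\mathcal{KL}$ bound, even if its hypothesis is false.* Consider stage $i$ and put $r=X(T_i^-)$. Lemma 2.1 gives $|x|\le\alpha_{2M_i}(r)$ up to time $T_i$. The sample used in the first step, if there is one, has stamp at least $T_i-M$. Hence
$$R_i\le\alpha_{M_i}(\alpha_{2M_i}(r)).\tag{9}$$
The projection ensures $|u(t)|\le\beta_i(R_i,(t-T_i-1)_+)$ during the stage. Consequently, up to time $T_i+2M+1$ within the stage, $|x|$ is bounded by a class $\mathcal K$ function of $r$.

Let $t\ge T_i+2M+1$ belong to the stage or be its endpoint, and let $t'$ be the largest integer below $t$. Test (8) did not fire at $t'$, and $\tau(t')\ge t-M-1\ge T_i$. The inputs that act on $[\tau(t'),t)$ were sent no earlier than $t-2M-1\ge T_i$. Lemma 2.1 therefore gives
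$$|x(t)|\le\alpha_{M+1}\big(\beta_i(R_i,(t-T_i-2M-2)_+)\big).$$
Together with (9), these bounds give one $\tilde\beta\in\mathcal{KL}$, depending only on $j$ and $M$, such that
$$X(t)\le\tilde\beta(X(T_i^-),t-T_i^-)\tag{10}$$
throughout each stage $i\le I$, including its endpoint. We may assume that $\tilde\alpha(r):=\tilde\beta(r,0)\ge r$.

*Step 2: there are at most $I$ stages.* By (9) and (10), there is $\bar R\in\mathcal K$ such that $R_i\le\bar R(X_0)$ for every stage $i\le I$ that is reached. Define
$$\varepsilon(r)=\min_{i\le I}\varepsilon_i(\bar R(r)),\qquad\delta(r)=1/\max_{i\le I}\bar q_i(\bar R(r)).$$
Some $i\le I$ has $M_i=M$ and $\bar\phi\in\Phi^i$. Suppose this stage is reached. The loop is at rest at $T_i$, and $u_p=0$ on $[T_i-M,T_i)$, so $|x(T_i)|\le R_i$. Proposition 4.5 applies. It shows that the projection is inactive and that (8) never fires. Thus no stage beyond $I$ is reached.

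Stages change only at integer times. On each interval between consecutive integers, all events lie in $q^{-1}\mathbb Z$ for some $q\le1/\delta(X_0)$. This proves (i).

*Step 3: concatenation.* The stages cut $[0,t]$ into at most $I$ pieces, one of which has length at least $t/I$. Use the decay in (10) on that piece, and $\tilde\alpha$ on the others. Writing $\tilde\alpha^I$ for the $I$-fold composition, we obtain
$$X(t)\le\tilde\alpha^I\big(\tilde\beta(\tilde\alpha^I(X_0),t/I)\big).$$
The left side of (ii) is at most $X(t)+X(t+1)$, which proves (ii).

In case (a), every class $\mathcal K$ bound above can be taken of the form $r\kappa(r)$, and every $\mathcal{KL}$ bound of the form $r\kappa(r)e^{-\mu t}$. These forms are preserved, up to majorization, by the sums, time shifts and compositions used. ∎

**Remark 4.7** *(The known-delay theorem).* The hypotheses of [1, Theorem 4.3] imply Assumption 3.1. They also give
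$$\nabla S\cdot f(x,K(x)+w)\le-\gamma(|x|)+\rho(|w|),$$
with $\gamma^{-1}(\rho(\cdot)/\theta)$ locally Lipschitz for some $\theta\in(0,1)$. Hence $\rho(|w|)\le\theta\gamma(|x|)$ when $|x|\le1$ and $|w|\le c|x|$, for a suitable $c>0$. This is (3), with $(1-\theta)\gamma$ in place of $\gamma$.

A single known $\phi$ forms a totally bounded finite-dimensional model. So case (b) recovers the guarantees of that theorem. The arbitrary sampling schedules of [1, Theorem 4.4] are covered as well. As in [1], a controller that knows $\phi$ and the initial input can compute its own samples once $x(0)$ has arrived.

### 4.5 Which Delays Can Be Compensated

We now identify large families of models. Write $D(t)=t-\phi(t)$.

**Theorem 4.8** *(Quasi-analyticity is necessary and sufficient).* Let sensing be continuous, and let $(\Gamma_k)$ be as in Section 2. The following are equivalent.

(i) The class $C\{\Gamma_k\}$ is quasi-analytic, that is, (1) holds.

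(ii) For every plant that satisfies Assumption 3.1 and has a stabilizable linearization, one causal deterministic controller solves Problem 1 for all networks with a finite bound whose delay $D$ is the restriction of a member of $C\{\Gamma_k\}$.

*Proof.* Assume (1). Let $\Phi_j$ consist of the delay functions with bound $j$ whose delay has an extension satisfying $\sup_{\mathbb R}|D^{(k)}|\le j^{k+1}\Gamma_k$ for all $k$. These sets exhaust the delays in (ii). We check that they are models.

Two functions with bounded second derivatives that are $\eta/2$-close on a grid of spacing $c\sqrt\eta$ are $\eta$-close in between, for small $c$. Sorting the members of $\Phi_j$ by their rounded grid values gives
$$\log\mathcal N_H(\eta)=O\big(\eta^{-1/2}\log(2/\eta)\big).$$
This proves (D1).

If (D2) failed, there would be $H,\ell,\nu$ and a sequence of pairs of delays violating it with $\eta\to0$. Shift their windows to $[0,H]$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly with all derivatives. The limits belong to $C\{\Gamma_k\}$ and agree on an interval of length $\ell$, but differ by at least $\nu$ somewhere on $[0,H]$. This contradicts quasi-analyticity. Theorem 4.6(a) now gives (ii).

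If (1) fails, Example 6.2 below disproves (ii). ∎

For $\Gamma_k=k!$, one controller thus handles every admissible delay that extends to a bounded analytic function on a strip around the real axis. It needs neither the width of the strip nor the bound. For the Gevrey classes $\Gamma_k=(k!)^s$ with $s>1$, statement (ii) is false.

**Theorem 4.9** *(Sampled sensing).* Let the plant satisfy Assumption 3.1 and have a stabilizable linearization, and let sensing be sampled. One controller solves Problem 1 for all networks with a finite bound whose delay is the first component of a solution of $\dot\xi=P(\xi)$ that is bounded on $[0,\infty)$, where $P$ is a polynomial vector field. The dimension, degree and coefficients of $P$, and the initial state $\xi(0)$, may all be unknown.

*Proof.* Let $Z_j$ be the set of pairs $(P,\xi(0))$ in dimension $j$ whose degree, coefficient moduli and $\sup_{t\ge0}|\xi(t)|$ are at most $j$. Lower dimensions are included by adding zero components. The set $Z_j$ is a compact subset of a Euclidean space and is invariant under forward time shifts. Let $\Phi_j$ consist of the resulting delay functions that have bound $j$.

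By Gronwall's inequality, the restriction of $D$ to $[T,T+H]$ is a Lipschitz function of $(P,\xi(T))\in Z_j$, uniformly in $T$. This gives (D1) with a polynomial bound whose exponent does not depend on $H$.

If (D2) failed, compactness of $Z_j$ would give two solutions whose first components agree on an interval but not on all of $[0,H]$. This is impossible because solutions are real analytic. Apply Theorem 4.6(a). ∎

Conditions (D1) and (D2) involve only differences of delays. The positive results in both theorems therefore remain valid if an arbitrary known function is added to $D$, provided the network still has a finite bound.

## 5 The Linear Case

For linear plants, the inter-event bound and the tolerance to unmodeled delay variation do not depend on the initial condition.

**Theorem 5.1** *(Exponential stabilization).* Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable. Let $\Phi_1,\Phi_2,\dots$ be delay models, finite-dimensional if sensing is sampled. There is one controller with the following property. For all $j$ and $M$ there are constants $C,\mu,\delta,\varepsilon>0$ such that
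$$t_{k+1}-t_k\ge\delta,\qquad|x(t)|+\sup_{\phi(t)\le s\le t}|u(s)|\le Ce^{-\mu t}X_0$$
for every initial condition and every network with bound $M$ whose $\phi$ is uniformly within $\varepsilon$ of a member of $\Phi_j$.

*Proof.* The linearization error in Proposition 4.5 is zero, so the scaled routine works at every level. Thus $\bar q_i$ and $\varepsilon_i$ are constant, and $\beta_i(R,t)=C_iRe^{-\mu_it}$. The functions $\alpha_H$ can be taken linear. Every bound on $x$ and $u$ in the proof of Theorem 4.6 is then linear in the initial size, and $\delta$ and $\varepsilon$ are constant. ∎

## 6 Examples

The first example revisits a benchmark from [1]. The second proves the necessity part of Theorem 4.8.

**Example 6.1** *(A benchmark with its delay hidden).* The first example of [1] has
$$f(x,u)=\begin{bmatrix}x_1+x_2\\ \tanh x_1+x_2+u\end{bmatrix},\qquad D(t)=\frac12+\frac1{2(1+(t-5)^2)},$$
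with periodic sampling and a constant sensing delay. The plant is globally Lipschitz. The feedback $u=-6x_1-5x_2-\tanh x_1$ makes it linear and stable, so Assumption 3.1 holds and the linearization is stabilizable.

The bounded functions $\xi_1=D$, $\xi_2=1/(1+(t-5)^2)$ and $\xi_3=(t-5)\xi_2$ satisfy
$$\dot\xi_1=-\xi_2\xi_3,\qquad\dot\xi_2=-2\xi_2\xi_3,\qquad\dot\xi_3=\xi_2-2\xi_3^2 .$$
Theorem 4.9 stabilizes this plant without knowledge of $D$, the sampling period or the sensing delay. The same controller works for every trigonometric sum $D\ge0$ with $\sup\dot D<1$, whatever its number of terms, frequencies and amplitudes.

**Example 6.2** *(Failure outside quasi-analytic classes).* Let $x,u\in\mathbb R^2$, and let $\Omega$ be rotation by $\pi/2$. Consider
$$f(x,u)=\omega(x)\Omega x+\Big(-1+\frac{24|u-x|^2}{1+|x|^2+|u-x|^2}\Big)x,\tag{11}$$
where $\omega$ is smooth and equals $4\pi j$ whenever $30j\le\ln|x|\le30j+25$, for $j=1,2,\dots$. Along any nonzero trajectory,
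$$-1\le\frac{d}{dt}\ln|x|\le23,\qquad\frac{d}{dt}\ln|x|\ge7\quad\text{if }|x|\ge1\text{ and }u_p^\top x\le0.\tag{12}$$
The plant is therefore forward complete. Its linearization has the Hurwitz matrix $A=\omega(0)\Omega-I$. With $K(x)=x$ and $S=|x|^2/2$, we have
$$\nabla S\cdot f(x,K(x)+w)\le-|x|^2+24|w|^2 .$$
So (11) satisfies Assumption 3.1, and also all the plant hypotheses of [1, Theorem 4.3].

Suppose (1) fails. Squaring, rescaling and normalizing a compactly supported member of $C\{\Gamma_k\}$ gives a mollifier in the class, supported in $[-1/8,1/8]$. Convolve it with the indicator of $[1/8,7/8]$. The result $b\in C\{\Gamma_k\}$ takes values in $[0,1]$, vanishes outside $[0,1]$ and equals one on $[1/4,3/4]$. Consider the delays
$$D(t)=1+\frac1{4j}\sum_{k\ge0}c_k\,b(t-k),\qquad c_k\in\{0,1\}.\tag{13}$$
They all belong to $C\{\Gamma_k\}$. For large $j$, the corresponding $\phi$ have bound $2$.

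Fix such a $j$ and any causal deterministic controller, which may read the current state continuously. Start from $\ln|x(0)|=30j+1$ with zero initial input. We choose the $c_k$ inductively so that
$$\ln|x(k)|\ge30j+1\quad\text{for all }k\ge0.$$

Since $\phi(k)=k-1$ and $\phi(k+1)=k$, the inputs that act during $[k,k+1)$ were sent before time $k$. They do not depend on $c_k$. If $\ln|x(k)|>30j+2$, either choice of $c_k$ works, by (12).

Otherwise, (12) keeps the state in the annulus where $\omega=4\pi j$ throughout $[k,k+1]$. Its direction then rotates at this rate, whatever the input and $c_k$. A value sent at $s\in[k-3/4,k-1/2]$ arrives at $s+1$ if $c_k=0$, and at $s+1+1/(4j)$ if $c_k=1$. The state directions at these two times are opposite. For at least one choice of $c_k$, we therefore have $u_p^\top x\le0$ on a set of measure at least $1/8$. For that choice, (12) gives
$$\ln|x(k+1)|-\ln|x(k)|\ge\tfrac78-\tfrac78=0 .$$
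This completes the induction. The state does not converge to zero, so Theorem 4.8(ii) fails.

Two further conclusions follow. The delays (13) approach the constant $1$ uniformly as $j\to\infty$. Hence the tolerance $\varepsilon(X_0)$ in Theorem 4.6 cannot in general be independent of $X_0$. Also, for fixed $j$, these delays have at most $2^{H+2}$ restrictions to any window of length $H$. Hence (D2) cannot be dropped, even for finite-dimensional families.

## 7 Conclusions and Future Work

We have shown that the guarantees of event-triggered predictor feedback can be obtained when the actuation delay is an unknown member of a countable union of delay models. For forward complete plants that can be steered toward the origin and have a stabilizable linearization, quasi-analyticity is the exact dividing line among Denjoy–Carleman classes under continuous sensing. Under sampled sensing of bounded age, all admissible delays generated by bounded polynomial dynamics can be compensated by one controller.

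These are existence results. The constants come from compactness and probabilistic arguments, and the transients and update rates may be very large. The supervisor relies on an exact plant model and exact measurements, since persistent noise could trigger (8) indefinitely. Noise-tolerant supervision and quantitative bounds remain open. We also do not know whether finite dimensionality is needed under sampled sensing, or whether total boundedness is needed in case (b).
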